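# High-probability sample complexity of partition identification using multi-armed bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The means of $K$ arms lie in one component of a known partition, and that component is to be found by sampling. With error probability $\delta$, the mean number of samples needed at $\mu$ is about $T^*(\mu)\log(1/\delta)$, where $T^*$ is the characteristic time. We ask how many samples are needed when the bound must hold with high probability, or surely.

For Gaussian arms, including linear models, we find the sharp worst-case constant. Suppose each component is a union of $r$ open or closed convex sets, and let $0<\rho\le1$. To first order, $(1+\sqrt{\rho r})^2\,T\log(1/\delta)$ samples let a $\delta$-PAC algorithm stop correctly with probability $1-\delta^\rho$ whenever $T^*(\mu)\le T$. The constant is optimal for every $r$ and $\rho$, and threshold crossing is an extremal problem. Not knowing $T$ costs nothing on one chosen component, and a factor of at most $e$ on all of them.

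If correctness is required only where $T^*(\mu)\le T$, a deterministic budget of $(4+o(1))T\log(1/\delta)$ suffices for every partition. This holds also for Bernoulli, Poisson, gamma and other arms, and $4$ cannot be replaced by a number below $2$.

## 1 Introduction

Consider $K$ arms whose unknown mean vector $\mu$ lies in a set $\Omega\subset\mathbb R^K$. The set is partitioned into known non-empty components $\mathcal A_1,\dots,\mathcal A_m$ with $m\ge2$, and $\mathcal A(\mu)$ denotes the one containing $\mu$. An algorithm samples arms adaptively, stops after $\tau$ samples and announces a component. This is the partition identification ($\mathcal{PI}$) problem of Juneja and Krishnasamy (2018), which has its roots in Chernoff (1959).

**Definition 1.** An algorithm is *$\delta$-PAC* if at every $\mu\in\Omega$ it announces a wrong component with probability at most $\delta$, and it stops almost surely when $\mu$ is interior to its component.

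The mean of $\tau$ is well understood as $\delta\to0$. Its best possible value is asymptotic to $T^*(\mu)\log(1/\delta)$, with $T^*$ defined in (1) below (Garivier and Kaufmann, 2016; Degenne and Koolen, 2019; see Degenne and Serré, 2026, for general models). Juneja and Krishnasamy related $T^*$ to the geometry of half-spaces, convex sets and polytopes, and suggested unions of convex sets for further study.

Classical PAC bounds make a different promise: with probability $1-\delta$, the algorithm is correct *and* has stopped within a stated number of samples (Even-Dar et al., 2006; Jamieson et al., 2014). At that level of probability the data can be misleading for much of the run. An algorithm therefore cannot simply learn $\mu$ and then follow the allocation that is optimal for it. We determine what this costs, and which feature of the geometry is responsible.

- **The sharp constant.** Let the arms be Gaussian and fix $\rho\in(0,1]$. Let each component be a union of at most $r$ convex sets, each open or closed. Given $T$, a $\delta$-PAC algorithm stops correctly within
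$$\big((1+\sqrt{\rho r})^2+o(1)\big)\,T\log(1/\delta)$$
samples, with probability at least $1-\delta^\rho$, at every $\mu$ with $T^*(\mu)\le T$ (Theorem 3). For threshold crossing with $r$ arms, no smaller constant is possible (Theorem 1). Neither $K$ nor $m$ enters the constant. For best arm identification with $\rho=1$, it is exactly $4$.

- **Unknown $T$.** On any one component chosen in advance, the same bound holds with $T^*(\mu)$ in place of $T$. It holds on all components at once at the price of a factor $\exp\big(2/(r+\sqrt{r/\rho})\big)$. This factor is at most $e$, and tends to $1$ as $r\to\infty$ or $\rho\to0$.

- **Deterministic budgets.** If correctness is needed only where $T^*(\mu)\le T$, then $(4+o(1))T\log(1/\delta)$ samples suffice on every run, for *every* partition (Theorem 4). This covers all exponential families whose standard deviation is concave in the mean. The best universal constant is at least $2$ (Theorem 2).

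Juneja and Krishnasamy observed that threshold crossing is much cheaper in the mean on its non-convex side; see also Kaufmann et al. (2018) and Li and Cheung (2026). Our results show that on that side $T^*$ can understate the cost at level $1-\delta$ by a factor $(1+\sqrt K)^2$. Inside a convex set, it never understates it by more than $4$.

The high-probability bounds known to us concern particular problems and do not identify the optimal constant. For linear bandits, that of Fiez et al. (2019) also carries a logarithm of the inverse gap. Barrier et al. (2022) and Balagopalan et al. (2025) study tails of $\tau$ for the best arm problem. With a fixed budget, Audibert et al. (2010) treat the best arm problem with known complexity, and Balagopalan et al. (2026) convert fixed-confidence algorithms at a logarithmic loss. Degenne (2023) shows that threshold crossing loses a factor $K$ when the complexity is unknown, so Theorem 4 does need $T$.

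Several of our tools have precedents.

- Allocating according to stored batch means comes from Komiyama et al. (2022). Komiyama et al. (2025) show that, for the best arm, the value of a one-shot game is attainable within a factor $2$. Our main step is to bound such games by $T^*$ for general partitions.
- Lemma 2 is an analogue of the fact that opposite certificates of a total Boolean function must conflict (see Ambainis et al., 2018).
- The trace argument in Lemma 3 is in the spirit of Kiefer and Wolfowitz (1960) and Russo and Van Roy (2016).
- The lower bounds change measure from an intermediate instance, as in Carpentier and Locatelli (2016) and Degenne (2023).

Section 2 sets up the model and states the geometric lemmas. Section 3 gives the lower bounds, and Section 4 gives the algorithm and its guarantees. Proofs are in the appendices.

## 2 Preliminaries and the basic allocation problem

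Throughout, $L=\log(1/\delta)$. Arm $i$ belongs to a non-degenerate single parameter exponential family (SPEF), with log-partition function $\Lambda_i$ and open interval of means $\mathcal U_i$. If the mean $\nu$ has natural parameter $\theta$, put
$$d_i(x|\nu)=\Lambda_i^*(x)-\theta x+\Lambda_i(\theta),$$
where $\Lambda_i^*$ is the convex conjugate. For $x\in\mathcal U_i$ this is the Kullback–Leibler divergence. In general it is the Cramér rate function of the law with mean $\nu$.

Let $\mathcal X$ be the set of $x\in\mathbb R^K$ with every $\Lambda_i^*(x_i)$ finite. Vectors of sample means lie in $\mathcal X$ almost surely. For $w\in\mathbb R_+^K$, write $\ell_w(x|\nu)=\sum_i w_id_i(x_i|\nu_i)$. With $\mathcal P_K$ the probability simplex, the characteristic time is given by
$$\frac1{T^*(\mu)}=\max_{w\in\mathcal P_K}\ \inf_{z\in\Omega\setminus\mathcal A(\mu)}\ell_w(\mu|z).\tag{1}$$
The maximum is attained by upper semicontinuity, and we fix a maximizer $w(\mu)$.

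Let $N_i$ count the pulls of arm $i$ among the first $n$ samples, and let $E$ be an event determined by that part of the run. The transportation inequality (Kaufmann et al., 2016, Lemma 1) implies that, for any two instances $x$ and $\mu$,
$$\sum_i\mathbb E_x[N_i]\,d_i(x_i|\mu_i)\ \ge\ \mathbb P_x(E)\log\frac1{\mathbb P_\mu(E)}-\log2.\tag{2}$$

**Conditions on the model:** We use one of two assumptions.

**Assumption 1.** The arms are Gaussian with unit variance, so that $d_i(x|\nu)=(x-\nu)^2/2$, and $\Omega$ is an affine subspace of $\mathbb R^K$.

**Assumption 2.** $\Omega=\prod_i\mathcal U_i$, and in each family the standard deviation is a concave function of the mean.

Assumption 1 covers $\Omega=\mathbb R^K$ and linear bandits. Known unequal variances reduce to it by rescaling. Assumption 2 holds for Gaussian, Bernoulli, binomial, Poisson, gamma and negative binomial arms. Ties, which are often omitted from $\Omega$, can be placed in a component of their own.

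**The order of a component:** Under Assumption 1, interiors and codimensions are taken relative to $\Omega$.

**Definition 2.** A set $\mathcal A\subset\Omega$ has *order at most $r$* if every $z\in\Omega\setminus\mathcal A$ lies on an affine subspace of codimension at most $r$ that misses the interior of $\mathcal A$.

A convex set has order at most $1$. A union of $r$ convex sets, each open or closed, has order at most $r$: choose through $z$ one hyperplane missing each piece, and intersect these hyperplanes. Every set has order at most $\dim\Omega$.

Any intersection of sets of order at most $r$ again has order at most $r$. For example, finding the maximin move in a two-round game with $r$ replies per move has components of order at most $r$, however many moves there are.

For an integer $r\ge1$ and $\rho\in(0,1]$, set
$$\kappa=(1+\sqrt{\rho r})^2,\qquad a=r+\sqrt{r/\rho},\qquad b=1+\sqrt{\rho r}.$$
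These constants satisfy
$$\frac ra+\frac1b=1,\qquad a\rho+b=\kappa,\qquad a\ge2.\tag{3}$$

**Allocations for misleading data:** In (1) the true instance is the first argument of the divergence. In the probability of observing misleading means $x$, it is the second. The next lemma connects the two.

**Lemma 1.** *Consider an SPEF whose standard deviation is concave in the mean. For any means $\mu,\nu$, any $x$ with $\Lambda^*(x)<\infty$ and any $p,p'\ge0$, there is a mean $z$ such that*
$$p\,d(\mu|z)+p'\,d(\nu|z)\ \le\ p\,d(x|\nu)+p'\,d(x|\mu).$$

For Bernoulli arms with $p=p'$, this follows from the known comparison of the Jensen–Shannon and Hellinger divergences (Taneja, 2005).

**Lemma 2.** *Let Assumption 1 hold and $x\in\Omega$, or let Assumption 2 hold and $x\in\mathcal X$. If $\mu,\nu$ lie in different components, $T^*(\mu)\le T<\infty$ and $T^*(\nu)\le T'<\infty$, then*
$$T\,\ell_{w(\mu)}(x|\nu)+T'\,\ell_{w(\nu)}(x|\mu)\ge1.$$

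The main geometric fact follows. Whatever the data look like, a single allocation gathers evidence against every pair consisting of an instance and one of its alternatives.

**Lemma 3.** *Let Assumption 1 hold, and let $M\subset\Omega$ consist of instances whose components have order at most $r$. Let $T:M\to(0,\infty)$ satisfy $T\ge T^*$, and suppose $T(\mu)\le\frac a2T(\nu)$ whenever $\mu,\nu\in M$ lie in different components. Then for every $x\in\mathbb R^K$ there is $w\in\mathcal P_K$ with*
$$a\,\ell_w(x|\mu)+b\,\ell_w(x|z)\ \ge\ \frac1{T(\mu)}\qquad\text{for all }\mu\in M,\ z\in\Omega\setminus\mathcal A(\mu).\tag{4}$$

When both members of the pair have small characteristic time, no condition on the components is needed.

**Lemma 4.** *Let Assumption 1 or 2 hold, and put $\Omega_T=\{\mu:T^*(\mu)\le T\}$. For every $x\in\mathcal X$ there is $w\in\mathcal P_K$ with*
$$\ell_w(x|\mu)+\ell_w(x|\nu)\ \ge\ \frac1{2T}\qquad\text{for all }\mu,\nu\in\Omega_T\text{ in different components}.\tag{5}$$

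## 3 Lower bounds for particular $\mathcal{PI}$ problems

In this section the arms are Gaussian with unit variance and $\Omega=\mathbb R^K$.

### 3.1 Threshold crossing and half-space problems

Let $h_1,\dots,h_r\in\mathbb R^K$ be non-zero vectors with disjoint supports. Put $\mathcal A_1=\{\nu:\max_k\langle h_k,\nu\rangle>0\}$, and let $\mathcal A_2$ be its complement. Both components have order at most $r$. Unit vectors $h_k$ give threshold crossing, and $r=1$ gives the half-space problem.

**Theorem 1.** *Fix $T>0$ and $0<\kappa'<(1+\sqrt{\rho r})^2$. There are $\mu^1,\dots,\mu^r\in\mathcal A_1$ with $T^*(\mu^k)=T$ such that, for all sufficiently small $\delta$, every $\delta$-PAC algorithm satisfies*
$$\min_k\ \mathbb P_{\mu^k}\big(\text{it announces }\mathcal A_1\text{ within }\kappa'TL\text{ samples}\big)<1-\delta^\rho.$$
*For best arm identification with any $K\ge2$, the same conclusion holds with $r=1$, at an instance with $T^*\le T$.*

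To see where the constant comes from, suppose that all $r$ arms appear slightly above the threshold. The algorithm cannot yet stop, since they may all be at the threshold. One of them may also be far above it, and the algorithm can give each candidate only a fraction $1/r$ of its samples.

### 3.2 A cyclic partition

**Theorem 2.** *For every $C<2$ there are $K$, $T$ and a partition of $\mathbb R^K$ with the following property. For all sufficiently small $\delta$, no algorithm limited to $CTL$ samples has error probability at most $\delta$ throughout $\Omega_T$.*

## 4 An algorithm attaining the sharp constant

Fix $\eta\in(0,1/4]$. The algorithm keeps the number $n$ of samples drawn so far and a virtual clock $t$. For each arm it keeps a stored mean $x_i$ and a balance $B_i$.

To *refresh* arm $i$, draw a batch of $k=1+\lfloor\eta n/K\rfloor$ new samples from it. Set $x_i$ to the mean of this batch alone, set $B_i=(1-\eta)k$, and add $k$ to $n$.

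While the clock runs with allocation $w$, the balance $B_i$ is spent at rate $w_i$. If $w_s$ and $x(s)$ are the allocation and stored means at clock time $s$, the evidence against an instance $\nu$ is
$$Z_t(\nu)=\int_0^t\ell_{w_s}(x(s)|\nu)\,ds.$$
Because a batch is seen before it is spent, Lemmas 3 and 4 apply on every sample path.

**Sampling rule:** Let $\Omega^{r}$ be the set of $\mu$ with $T^*(\mu)<\infty$ whose component has order at most $r$. There are three versions of the rule. Each applies Lemma 3 to its own $M$ and $T(\cdot)$, and has its own time scale $D(\mu)$.

1. *A component $\mathcal A$ of order at most $r$ is given.* Take $M=\mathcal A\cap\Omega^r$ and $T(\mu)=T^*(\mu)$. Put $D(\mu)=T^*(\mu)$ on $M$.
2. *A number $T$ is given.* Take $M=\Omega^r\cap\Omega_T$ and $T(\mu)=T$. Put $D(\mu)=T$ on $M$.
3. *Nothing is given.* In a round starting at clock time $t$, let $S=((1+2\eta)t+2K)/(\kappa L)$. Take $M=\{\mu\in\Omega^r:T^*(\mu)<aS/2\}$ and $T(\mu)=\max\{T^*(\mu),S\}$. Put $D(\mu)=e^{2/a}T^*(\mu)$ on all of $\Omega^r$.

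The hypotheses of Lemma 3 hold in each case, since $a\ge2$. If $\tilde w$ solves (4) at the stored means, the algorithm uses $w_i=(1-\eta)\tilde w_i+\eta/K$.

**Stopping rule:** Define
$$N(t)=\frac{t+K}{1-2\eta},\qquad H(t)=\Big(1+\frac{2K}\eta\log N(t)\Big)\log\frac2\eta.$$
Stop and announce $\mathcal A_j$ if $\inf_{z\in\Omega\setminus\mathcal A_j}Z_t(z)\ge L+H(t)$, breaking ties arbitrarily.

> **Algorithm 1**
>
> Set $n=t=0$ and refresh every arm. Then repeat the following round.
>
> 1. Compute $w$ by the sampling rule.
> 2. Let $\Delta=\min\{B_i/w_i:w_i>0\}$. Advance $t$ by $\Delta$ and reduce each $B_i$ by $\Delta w_i$.
> 3. Check the stopping rule. If it does not apply, refresh every arm with $B_i=0$.

**Sample complexity analysis:** The following facts do not depend on how the allocations are chosen.

**Lemma 5.** *At clock time $t$, at most $N(t)$ samples have been drawn. A round starting at $t$ ends by $(1+2\eta)t+2K$. For all $\mu\in\Omega$ and $u>0$,*
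$$\mathbb P_\mu\big(Z_t(\mu)\ge u+H(t)\text{ for some }t\big)\le e^{-u}.$$

Our main result matches Theorem 1.

**Theorem 3.** *Let Assumption 1 hold and let $\varepsilon>0$. There is $\eta>0$ such that each version of Algorithm 1 is $\delta$-PAC on all of $\Omega$ for every $\delta$, and satisfies*
$$\mathbb P_\mu\Big(\text{it announces }\mathcal A(\mu)\text{ within }(1+\varepsilon)(1+\sqrt{\rho r})^2D(\mu)\log\tfrac1\delta\text{ samples}\Big)\ge1-\delta^\rho$$
*whenever $D(\mu)$ is defined and $\delta\le\delta_0$. Here $\delta_0>0$ depends only on $K,r,\rho,\varepsilon$ and $D(\mu)$.*

The same sampling scheme, run with the allocations of Lemma 4 up to a fixed clock time, gives a deterministic budget.

**Theorem 4.** *Let Assumption 1 or 2 hold, and let $T,\varepsilon>0$. There is $\delta_0=\delta_0(K,T,\varepsilon)>0$ such that, for every partition and every $\delta\le\delta_0$, some algorithm never takes more than $(4+\varepsilon)T\log(1/\delta)$ samples and errs with probability at most $\delta$ at each $\mu$ with $T^*(\mu)\le T$.*

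Thus the growth with $r$ in Theorem 1 is the cost of remaining correct at arbitrarily hard instances.

**Remark 1 (Role of the assumptions).** Theorem 3 holds with the same proof for 1-sub-Gaussian arms, with $T^*$ computed from the Gaussian divergence. With the exact Bernoulli $T^*$ it fails. For one arm with mean $1/2$, $T^*$ tends to $0$ as the threshold tends to $0$, yet a run of $n$ zeros has probability $2^{-n}$.

Theorem 4 needs some condition on the family. Take one arm from the SPEF on $\{-1,0,1\}$ with reference weights $(\xi,1,\xi)$, and threshold $0$. As $\xi\to0$, $T^*(\pm1/2)\to0$. For small $\xi$, both of these laws give $0$ probability at least $1/3$, so after $n$ samples one of the two errors is at least $3^{-n}/2$.

**Remark 2 (What is not settled).** We do not know whether the factor $e^{2/a}$ in version 3 is needed. Nor do we know where in $[2,4]$ the best constant in Theorem 4 lies. The results count samples only. Problems (4) and (5) are semi-infinite linear programs, and we make no claim about the cost of solving them.

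## Appendix A: The allocation lemmas

**Proof of Lemma 1.** If $pp'=0$ or $\mu=\nu$, one of $z=\mu$ and $z=\nu$ makes the left side zero. Otherwise, by symmetry and scaling, assume $\mu<\nu$ and $p'=1-p$. Let $\theta(\cdot)=(\Lambda^*)'$ be the natural parameter. Then $\theta'=1/\sigma^2$, where $\sigma$ is the standard deviation.

For $z=p\mu+(1-p)\nu$, the left side equals
$$F(p)=p\Lambda^*(\mu)+(1-p)\Lambda^*(\nu)-\Lambda^*(p\mu+(1-p)\nu).$$
By Fenchel's inequality, the right side is at least
$$G(p)=p\Lambda(\theta(\nu))+(1-p)\Lambda(\theta(\mu))-\Lambda\big(p\theta(\nu)+(1-p)\theta(\mu)\big).$$
Both functions vanish at $0$ and $1$. It therefore suffices to show that $G-F$ is first nondecreasing and then nonincreasing.

Define an increasing bijection of $[0,1]$ by
$$\varphi(v)=\frac{\theta(\mu+v(\nu-\mu))-\theta(\mu)}{\theta(\nu)-\theta(\mu)},$$
and put $u=\varphi^{-1}(p)$. Differentiating, and using $\Lambda(\theta(y))+\Lambda^*(y)=y\theta(y)$, gives
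$$(G-F)'(p)=(\nu-\mu)\big(\theta(\nu)-\theta(\mu)\big)\big(1-u-\varphi(1-p)\big).\tag{6}$$

We have $\varphi'=s^{-2}$ with $s$ positive and concave. Fix $v\in(0,1)$, and let $l\ge s$ be the tangent line to $s$ at $v$. Integrating $l^{-2}$ gives
$$\varphi(v)\ge\frac v{l(0)l(v)},\qquad1-\varphi(v)\ge\frac{1-v}{l(v)l(1)}.$$
Adding the reciprocals,
$$\frac1{\varphi(v)(1-\varphi(v))}\le\frac{l(v)^2}{v(1-v)}=\frac1{\varphi'(v)\,v(1-v)}.$$
So $\psi(v)=\operatorname{logit}\varphi(v)-\operatorname{logit}v$ is nonincreasing. (This is the classical cross-ratio property of maps whose Schwarzian derivative has constant sign; see de Melo and van Strien, 1993.)

Now
$$\psi(u)-\psi(1-p)=\operatorname{logit}(1-u)-\operatorname{logit}\varphi(1-p),$$
which has the sign of (6). Hence (6) is nonnegative when $u+p\le1$ and nonpositive when $u+p\ge1$. Since $u+p$ increases with $p$, the claim follows. ∎

**Proof of Lemma 2.** There is $z\in\Omega$ with
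$$T\ell_{w(\mu)}(\mu|z)+T'\ell_{w(\nu)}(\nu|z)\ \le\ T\ell_{w(\mu)}(x|\nu)+T'\ell_{w(\nu)}(x|\mu).$$
Under Assumption 1, $z=\mu+\nu-x$ gives equality. Under Assumption 2, apply Lemma 1 in coordinate $i$ with $p=Tw_i(\mu)$ and $p'=T'w_i(\nu)$.

The point $z$ lies outside at least one of $\mathcal A(\mu)$ and $\mathcal A(\nu)$. By (1), the corresponding term on the left is at least $1$. ∎

**A reduction for Lemmas 3 and 4.** Each lemma asks for a point of $\mathcal P_K$ satisfying linear inequalities indexed by pairs. By compactness it is enough to satisfy every finite subfamily. By von Neumann's minimax theorem, it is then enough to show the following: for each finitely supported law on pairs, some $w$ satisfies the inequality averaged under that law.

Under Assumption 1, the averaged left side is a sum over $i$ of $w_i$ times a quadratic in $x_i$. For all $w$ at once, it is minimized over $x$ at a weighted average of the members of the pairs. This average lies in $\Omega$. So, once the law is fixed, we may assume $x\in\Omega$.

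**Proof of Lemma 3.** Let $(\mu,z)$ be a random pair with finite support, and write $\mathbf 1_j=\mathbf 1\{\mu\in\mathcal A_j\}$. Set
$$c(\mu)=\frac1{T(\mu)},\qquad v(\mu)=c(\mu)w(\mu),\qquad c_j=\mathbb E[\mathbf 1_jc(\mu)],\qquad v_j=\mathbb E[\mathbf 1_jv(\mu)].$$
Discard the indices $j$ of probability zero. Let $\bar c=\sum_jc_j=\mathbb E\,c(\mu)$ and $w=\sum_jv_j/\bar c\in\mathcal P_K$. Write $g_v=a\,\ell_v(x|\mu)+b\,\ell_v(x|z)$, which is linear in $v$.

We must show that $\mathbb E\,g_w\ge\bar c$, that is, $\sum_{j,k}\mathbb E[\mathbf 1_kg_{v_j}]\ge(\sum_jc_j)^2$. This follows from
$$\mathbb E[\mathbf 1_jg_{v_j}]\ge c_j^2,\tag{7}$$
$$\mathbb E[\mathbf 1_kg_{v_j}]+\mathbb E[\mathbf 1_jg_{v_k}]\ge2c_jc_k\qquad(j\ne k).\tag{8}$$

*Proof of (7).* Fix $z_0\in\Omega\setminus\mathcal A_j$. Let $V$ be the direction space of $\Omega$. Choose a subspace $W\subset V$ of codimension at most $r$ such that $z_0+W$ misses the interior of $\mathcal A_j$. For $v\in\mathbb R_+^K$ and $y\in V$, define
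$$q_v(y)=\min_{u\in W}\ \tfrac12\sum_iv^{(i)}(y_i+u_i)^2,$$
where $v^{(i)}$ is the $i$th coordinate of $v$. This is a positive semidefinite quadratic form on $V/W$. Being a minimum of linear functions of $v$, it satisfies
$$\mathbb E[\mathbf 1_jq_{v(\mu)}]\le q_{v_j}.\tag{9}$$

Take $\mu\in M\cap\mathcal A_j$. By (1), the open set $\{z'\in\Omega:\ell_{w(\mu)}(\mu|z')<c(\mu)\}$ lies in $\mathcal A_j$, so it misses $z_0+W$. Hence $q_{v(\mu)}(\mu-z_0)\ge c(\mu)^2$. The triangle inequality gives
$$c(\mu)\le\sqrt{q_{v(\mu)}(\mu-x)}+\sqrt{\ell_{v(\mu)}(x|z_0)}.\tag{10}$$

Let $f_1,\dots,f_{r'}$, with $r'\le r$, be a $q_{v_j}$-orthonormal basis of $V/W$ modulo the kernel of $q_{v_j}$. Put $\zeta(\mu)=\sum_iq_{v(\mu)}(f_i)$. By (9), $\mathbb E[\mathbf 1_j\zeta(\mu)]\le r$.

Also by (9), $q_{v(\mu)}$ vanishes on that kernel for every $\mu\in\mathcal A_j$ in the support. Expanding in the basis and using Cauchy–Schwarz, we get $q_{v(\mu)}\le\zeta(\mu)q_{v_j}$. In particular,
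$$q_{v(\mu)}(\mu-x)\le\zeta(\mu)\,\ell_{v_j}(x|\mu).$$

Multiply (10) by $\mathbf 1_j$, take expectations, and apply Cauchy–Schwarz to each term:
$$c_j\le\sqrt r\,\sqrt{\mathbb E[\mathbf 1_j\ell_{v_j}(x|\mu)]}+\sqrt{\mathbb E[\mathbf 1_j]\,\ell_{v_j}(x|z_0)}.$$
Since $r/a+1/b=1$, one more application of Cauchy–Schwarz gives
$$c_j^2\le a\,\mathbb E[\mathbf 1_j\ell_{v_j}(x|\mu)]+b\,\mathbb E[\mathbf 1_j]\,\ell_{v_j}(x|z_0).$$
Averaging $z_0$ over the law of $z$ given $\mu\in\mathcal A_j$ yields (7).

*Proof of (8).* Let $\nu$ be an independent copy of $\mu$. Dropping the terms with coefficient $b$, the left side of (8) is at least
$$a\,\mathbb E\Big[\mathbf 1\{\mu\in\mathcal A_j,\ \nu\in\mathcal A_k\}\big(c(\mu)\ell_{w(\mu)}(x|\nu)+c(\nu)\ell_{w(\nu)}(x|\mu)\big)\Big].$$
By Lemma 2, the sum in parentheses is at least $\min\{c(\mu),c(\nu)\}^2$. By the hypothesis on $T(\cdot)$, this is at least $\frac2ac(\mu)c(\nu)$. Independence now gives (8). ∎

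**Proof of Lemma 4.** Given a finitely supported law on pairs, let $\pi$ be the law of a uniformly chosen member of the pair. The two members lie in different components, so $\pi(\mathcal A_j)\le1/2$ for all $j$.

Let $\mu,\nu$ be independent with law $\pi$, and take $w=\mathbb E\,w(\mu)$. The averaged left side of (5) is $2\,\mathbb E\,\ell_w(x|\nu)$. By Lemma 2,
$$2\,\mathbb E\,\ell_w(x|\nu)=\mathbb E\big[\ell_{w(\mu)}(x|\nu)+\ell_{w(\nu)}(x|\mu)\big]\ge\frac{1-\sum_j\pi(\mathcal A_j)^2}T\ge\frac1{2T}.\qquad∎$$

## Appendix B: The lower bounds

**Proof of Theorem 1.** Scale each $h_k$ to have $\ell_1$ norm $1$, and let $s_k\in\{-1,0,1\}^K$ be its sign vector. Put
$$c=\sqrt{2/T},\qquad y=\frac c{1+\sqrt{\rho r}},\qquad x=y\sum_ks_k,\qquad\mu^k=x+(c-y)s_k.$$

For $z\in\mathcal A_2$ we have $\langle h_k,\mu^k-z\rangle\ge c$. With $w_i=|h_{k,i}|$, Jensen's inequality gives $\ell_w(\mu^k|z)\ge c^2/2$. Also $0\in\mathcal A_2$, and $\ell_w(\mu^k|0)\le c^2/2$ for every $w\in\mathcal P_K$. Hence $T^*(\mu^k)=T$.

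Let $n=\lfloor\kappa'TL\rfloor$ and $\lambda=\kappa'/\kappa<1$. Then
$$\frac{ny^2}2\le\lambda L,\qquad\frac{n(c-y)^2}{2r}\le\lambda\rho L.$$
Let $E$ be the event that $\mathcal A_1$ is announced within $n$ samples. Pad shorter runs to length $n$ with arbitrary pulls. The algorithm is $\delta$-PAC, so $\mathbb P_0(E)\le\delta$.

Under $x$, the log-likelihood ratio of $x$ to $0$ after $n$ samples is at most $\lambda L+Y$. Here $Y$ is a sum of martingale differences with $\mathbb E_xY^2\le ny^2\le2L$. Splitting on whether $Y>(1-\lambda)L/2$ gives
$$\mathbb P_x(E)\le\frac8{(1-\lambda)^2L}+\delta^{(1-\lambda)/2}=o(1).$$

For some $k$, the arms in the support of $h_k$ receive at most $n/r$ pulls in expectation under $x$. Applying (2) to the complement $E^c$,
$$\lambda\rho L\ \ge\ (1-o(1))\log\frac1{\mathbb P_{\mu^k}(E^c)}-\log2.$$
The $o(1)$ term does not depend on the algorithm. Since $\lambda<1$, we get $\mathbb P_{\mu^k}(E^c)>\delta^\rho$ for small $\delta$.

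For the best arm problem, let $\mathcal A_1$ be the set where arm 1 is strictly best. Choose $T'<T$ with $\kappa'T<\kappa T'$, and use the construction above for $T'$ on two arms with $h_1=(\frac12,-\frac12)$. Give all other arms mean $-R$ in each of the three instances. Placing a small fixed weight on those arms in (1) shows that $T^*(\mu^1)\le T$ for large $R$. Both changes of measure are unaffected. ∎

**Proof of Theorem 2.** Let $K$ be odd and $h=K^{-1/3}$. With indices taken modulo $K$, put
$$\mathcal A_i=\{\nu:\ \nu_i>1-h,\ \ \nu_{i+j}\le1-h\text{ for }1\le j\le(K-1)/2\}.$$
Of any two indices, one follows the other by at most $(K-1)/2$, so these sets are disjoint. The remaining points form one more component.

At the unit vector $e_i\in\mathcal A_i$, use weights proportional to $2/h^2$ on arm $i$ and to $2/(1-h)^2$ on each of the next $(K-1)/2$ arms. This shows that
$$T^*(e_i)\le T:=\frac2{h^2}+\frac{K-1}{(1-h)^2},$$
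and $T/K\to1$ as $K\to\infty$.

Suppose an algorithm uses at most $n$ samples and errs with probability at most $\delta$ at every $e_i$. Run it at the instance $0$. At most $\sqrt K$ components are announced with probability above $K^{-1/2}$. Among the other indices, some $i$ has $\mathbb E_0N_i\le n/(K-\sqrt K)$. Apply (2) to the instances $0$ and $e_i$, and to the event that $\mathcal A_i$ is not announced:
$$n\ge2(K-\sqrt K)\big((1-K^{-1/2})L-\log2\big).$$
This exceeds $CTL$ when $K$ is large and $\delta$ is small. ∎

## Appendix C: Analysis of the algorithm

The allocations can be chosen measurably. The solution sets of (4) and (5) are non-empty and compact. They have closed graph in $x$, or in $(x,S)$ for version 3. The Kuratowski–Ryll-Nardzewski theorem then supplies Borel selections. In the proofs, we let the sampling scheme continue past the stopping time.

**Proof of Lemma 5.** The total balance issued is $(1-\eta)n=t+\sum_iB_i$, and $\sum_iB_i\le K+\eta n$. Hence $n\le N(t)$. The length of a round starting at $t$ is at most
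$$\sum_iB_i\le K+\eta N(t)\le2K+2\eta t.$$

The first batch makes $n=1$, and each later batch multiplies $n$ by at least $1+\eta/K$. So the number $J(t)$ of batches drawn by clock time $t$ is at most $1+(2K/\eta)\log N(t)$.

Let batch $j$ come from arm $i_j$, with size $k_j$ and mean $\bar x_j$. Put $U_j=k_jd_{i_j}(\bar x_j|\mu_{i_j})$. The arm and the size are determined by the earlier batches. Conditionally on those, Chernoff's bound gives $\mathbb P_\mu(U_j>u)\le2e^{-u}$. Therefore the conditional expectation of $e^{(1-\eta)U_j}$ is at most $1+2(1-\eta)/\eta\le2/\eta$.

Thus $\prod_{j\le J}\frac\eta2e^{(1-\eta)U_j}$ is a nonnegative supermartingale starting at $1$. By Ville's inequality, with probability at least $1-e^{-u}$,
$$(1-\eta)\sum_{j\le J}U_j<u+J\log(2/\eta)\qquad\text{for all }J.$$
Batch $j$ enters $Z_t$ with total weight at most its initial balance $(1-\eta)k_j$. So $Z_t(\mu)\le(1-\eta)\sum_{j\le J(t)}U_j$, and the claim follows. ∎

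**Proof of Theorem 3.**

*The algorithm is $\delta$-PAC.* A wrong announcement requires $Z_t(\mu)\ge L+H(t)$ for some $t$. By Lemma 5 this has probability at most $\delta$.

Every round draws a sample, so $n\le N(t)$ forces $t\to\infty$. Since $w_i\ge\eta/K$, every arm is refreshed infinitely often. Batch sizes grow geometrically, so $x(t)\to\mu$ almost surely by the Borel–Cantelli lemma.

If $\mu$ is interior to its component, $x(t)$ eventually stays a fixed distance from $\Omega\setminus\mathcal A(\mu)$. Then $\inf_{z\notin\mathcal A(\mu)}Z_t(z)$ grows at least linearly, while $H(t)$ grows logarithmically. So the algorithm stops.

*The evidence grows on every path.* Put $\lambda=1+\varepsilon/2$ and $Q=\kappa L$. Choose $\eta$ so small that
$$\lambda':=\frac{(1-\eta)(1+\log\lambda)}{1+3\eta}>1\qquad\text{and}\qquad\frac\lambda{1-2\eta}<1+\varepsilon.$$
Let $t_\delta=\lambda QD(\mu)$. We claim that, for small $\delta$,
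$$aZ_{t_\delta}(\mu)+bZ_{t_\delta}(z)\ge\lambda'Q\qquad\text{for all }z\in\Omega\setminus\mathcal A(\mu).\tag{11}$$
In versions 1 and 2, integrating (4) bounds the left side below by $(1-\eta)\lambda Q\ge\lambda'Q$.

In version 3, write $T^*=T^*(\mu)$. By Lemma 5, the value of $S$ in force at clock time $s$ satisfies
$$\frac sQ\le S\le\frac{(1+2\eta)s+2K}Q.$$
Let $s_0=2QT^*/a$, and take $\delta$ small enough that $2K\le\eta s_0$. For $s>s_0$ we then have $\mu\in M$ and $S\le(1+3\eta)s/Q$. By (4), the left side of (11) is at least
$$\frac{1-\eta}{1+3\eta}\int_{s_0}^{t_\delta}\min\Big\{\frac1{T^*},\frac Qs\Big\}\,ds=\frac{1-\eta}{1+3\eta}\,Q\Big(1-\frac2a+\log\big(\lambda e^{2/a}\big)\Big)=\lambda'Q.$$
This proves (11).

*The algorithm stops in time.* By Lemma 5, with probability at least $1-\delta^\rho$ we have $Z_s(\mu)<\rho L+H(s)$ for all $s$. Work on this event. Since $\rho\le1$, no wrong announcement occurs.

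Let $t$ be the first end of a round with $t\ge t_\delta$. Then $t\le(1+2\eta)t_\delta+2K$, so $H(t)=O(\log L)$. Since $Z$ is nondecreasing in time, (11) and (3) give, for every $z\in\Omega\setminus\mathcal A(\mu)$,
$$bZ_t(z)\ \ge\ \lambda'Q-a\big(\rho L+H(t)\big)\ =\ bL+(\lambda'-1)Q-aH(t).$$
This is at least $b(L+H(t))$ once $(\lambda'-1)Q\ge(a+b)H(t)$, which holds for small $\delta$. So the algorithm has stopped by time $t$.

All its samples were drawn before clock time $t_\delta$. Hence there are at most $N(t_\delta)$ of them, and $N(t_\delta)\le(1+\varepsilon)QD(\mu)$ for small $\delta$. Each smallness condition on $\delta$ involves only $K,r,\rho,\varepsilon$ and $D(\mu)$. ∎

**Proof of Theorem 4.** Let $t=(4+\varepsilon/2)TL$, and choose $\eta$ with $(4+\varepsilon/2)/(1-2\eta)<4+\varepsilon$. For $\delta\le\delta_0(K,T,\varepsilon)$, we have both $N(t)\le(4+\varepsilon)TL$ and $t\ge4T(L+H(t))$.

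Run the sampling scheme with allocations satisfying (5), and halt the clock at $t$. By Lemma 5, this takes at most $N(t)$ samples.

Call $\nu\in\Omega_T$ *plausible* if $Z_t(\nu)<L+H(t)$. For $\nu,\nu'\in\Omega_T$ in different components, integrating (5) gives
$$Z_t(\nu)+Z_t(\nu')\ge\frac t{2T}\ge2\big(L+H(t)\big).$$
So at most one component contains a plausible instance. Announce that component if it exists, and any component otherwise. By Lemma 5, a true instance $\mu\in\Omega_T$ is plausible with probability at least $1-\delta$, and in that case the announcement is correct. ∎
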